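# The replica formula for inference from correlated patterns: a short proof in the Bayes-optimal case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabashima's replica symmetric formula predicts the free energy of a single-layer network whose pattern matrix has independent Haar-distributed singular bases. We prove the formula when the recognition model equals the generative model. We assume an i.i.d. prior with finite second moment, a memoryless channel whose relative entropy grows at most quadratically in the input, and a spectrum that converges together with its mean. No high-temperature condition is needed. The proof replaces Gaussian channels by the true channel one output at a time, and is applied once to each singular basis. When the two models differ, an example shows that the formula is false in general. We do not prove it for any mismatched model.

## 1. Introduction

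Perceptron learning and communication through linear vector channels pose the same problem. A vector $w\in\mathbb R^N$ is multiplied by a known matrix $X$, and each component of $Xw$ is observed through a scalar channel. To allow correlations among the entries of $X$, Kabashima [1] took its singular bases to be Haar distributed and left its spectrum arbitrary. He derived the typical free energy by the replica method, assuming replica symmetry (RS). This extended a prediction for Gaussian channels [2]; see also [3].

Neither the replica continuation nor the RS assumption is a proof. When the data are generated by the model used for inference, called the matched or Bayes-optimal case, the formula has been proved in several special situations:

- for i.i.d. matrices [4, 5];
- for matrices with an i.i.d. Gaussian factor, and for Gaussian priors [6, 7];
- for Gaussian channels with a sufficiently narrow spectrum, by a second moment method conditioned on a message-passing algorithm [8].

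The general matched case is listed as open in [9]. For mismatched models, convex problems at zero temperature are treated in [10]. A formula for the spherical perceptron that allows replica symmetry breaking is obtained in [11].

The purpose of this article is to prove the matched case by a short argument, under the moment conditions of section 2. This is less than the formula as written in [1], which also allows mismatched models. That wider statement is false in general, as section 4.3 shows, and we do not determine which mismatched models satisfy it.

The idea is as follows. Observe $k$ coordinates of a Haar-rotated signal through the true channel, and all the others through a Gaussian channel of a common strength $t$. The latter block is still rotation invariant, so its first coordinate is a random projection and has an almost Gaussian posterior. The effect of changing that coordinate's channel is therefore a scalar quantity. Minimizing over $t$ produces a quantity that hardly changes with $k$.

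Several ingredients are borrowed. Reeves [12] proposed, heuristically, that a network can be analyzed stage by stage through its response to Gaussian noise; Proposition 2 is a rigorous rule of that kind. Reeves and Pfister [4] combined one-measurement increments with the Gaussianity of random projections [13]. Adjusting side information along an interpolation is due to Barbier and Macris [14], and arguing at a contact point follows Mourrat [15]. Lemma 1 uses the single-crossing argument of [16]. The averaging over $t$ in section 3.6 is familiar from stochastic localization [17].

Section 2 defines the model and recalls the prediction. Section 3 states and proves the theorem. Section 4 gives two examples and the counterexample, and section 5 is a summary.

## 2. Model definition

Let $X=U^\top DV$ be a $p\times N$ matrix with $p/N\to\alpha\in(0,\infty)$. Here $U$ and $V$ are Haar orthogonal, $D$ is diagonal, and the three are independent. Put $\Lambda=D^\top D$.

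The generative model draws $w$ with i.i.d. entries from a prior $Q(dw)$, independently of the matrices. It then draws the outputs $y_\mu$ independently from $Q(y|\Delta_\mu)$, where $\Delta=Xw$. The recognition model has partition function
$$\mathcal Z=\int\prod_{i=1}^NP(dw_i)\prod_{\mu=1}^pP\big(y_\mu|(Xw)_\mu\big).$$

We make three assumptions.

**(A1)** The second moment $T_w=\int w^2\,Q(dw)$ is positive and finite.

**(A2)** The empirical eigenvalue distribution of $\Lambda$ converges to a law $\rho$ in expected Wasserstein-1 distance, and $0<\langle\lambda\rangle_\rho<\infty$. For deterministic $D$, this means weak convergence together with convergence of the mean.

**(A3)** The outputs lie in a standard Borel space, $P(y|\Delta)$ is a density with respect to a probability measure $R$, and
$$d(\Delta):=\int P(y|\Delta)\ln P(y|\Delta)\,R(dy)\le C(1+\Delta^2).$$

Assumption (A3) holds for Gaussian channels and for every channel with finitely many outputs, including the noiseless perceptron. In these examples, using Lebesgue or counting measure instead of $R$ shifts both sides of the formula below equally.

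Write $\hat T_u=T_w\langle\lambda\rangle_\rho/\alpha$. Throughout, $g$, $g'$ and $\xi$ denote independent standard Gaussian variables or vectors. The prediction of [1] is
$$\lim\frac1N\,\mathbb E\ln\mathcal Z=\operatorname{Extr}\{\mathcal A_0+\mathcal A_w+\alpha\mathcal A_u\},\tag{1}$$
where the extremum is over all the $\chi$, $q$, $m$ and their hatted versions in
$$\begin{aligned}
\mathcal A_0&=F+q_wF_1-q_uF_2+T_w\frac{m_u^2}{\chi_u^2}\Big(\frac{\langle\lambda\rangle_\rho\chi_u}{2}+F_1\Big)-2m_w\frac{m_u}{\chi_u}F_1,\\
\mathcal A_w&=\tfrac12\hat\chi_w(\chi_w+q_w)-\tfrac12\hat q_w\chi_w-\hat m_wm_w+\mathbb E\ln\!\int\! P(dw)\,e^{-\hat\chi_ww^2/2+(\sqrt{\hat q_w}\,g+\hat m_ww^0)w},\\
\mathcal A_u&=\tfrac12\hat\chi_u(\chi_u-q_u)+\tfrac12\hat q_u\chi_u-\hat m_um_u+\mathbb E\ln\mathbb E_{g'}P\big(y\,\big|\sqrt{\hat\chi_u}\,g'+\sqrt{\hat q_u}\,g\big).
\end{aligned}$$
Here $w^0\sim Q$ and $y\sim Q(\cdot|\Delta^0)$, where $(\Delta^0,g)$ is centered Gaussian with $\mathbb E(\Delta^0)^2=\hat T_u$ and $\mathbb E\Delta^0g=\hat m_u/\sqrt{\hat q_u}$. The symbols $F_1,F_2$ denote the partial derivatives of
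$$\begin{aligned}F(\chi_w,\chi_u)=\operatorname*{Extr}_{\Lambda_w,\Lambda_u}\Big\{&-\tfrac12\langle\ln(\Lambda_w\Lambda_u+\lambda)\rangle_\rho-\tfrac{\alpha-1}2\ln\Lambda_u+\tfrac12\Lambda_w\chi_w+\tfrac\alpha2\Lambda_u\chi_u\Big\}\\&-\tfrac12\ln\chi_w-\tfrac\alpha2\ln\chi_u-\tfrac{1+\alpha}2.\end{aligned}$$

## 3. Analysis

### 3.1. The matched model and the $F$-function

Throughout section 3 we take $P=Q$. Two scalar mutual informations describe the model. The first is
$$I_w(r)=I(w_1;\sqrt r\,w_1+\xi).$$
For the second, fix a variance $T$ and let $0\le\sigma\le T$. Take $\omega\sim N(0,T-\sigma)$, $Z=\omega+\sqrt\sigma g$ and $Y\sim P(\cdot|Z)$, and set
$$J(\sigma)=I(Z;Y\mid\omega).$$
In this subsection $T=\hat T_u$ and $\bar d=\mathbb E\,d(Z)$.

For a matched model, the true weight is exchangeable with a posterior sample. The order parameters in (1) are accordingly taken on the Nishimori subspace
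$$q_w=m_w=T_w-\chi_w,\qquad q_u=m_u=\chi_u,$$
$$\hat\chi_w=\hat q_w=\hat m_w=r,\qquad \hat\chi_u=\sigma,\qquad\hat q_u=\hat m_u=\hat T_u-\sigma.$$
Since $F$ depends only on the product $\chi_w\chi_u$, we have $\chi_wF_1=\chi_uF_2$. On this subspace, therefore,
$$\mathcal A_0=F+\tfrac\alpha2\hat T_u\chi_u,\qquad\mathcal A_w=\tfrac r2\chi_w-I_w(r),\qquad\mathcal A_u=-\tfrac12(\hat T_u-\sigma)\chi_u+\bar d-J(\sigma).$$
Put $\Lambda_w=1/s$ and $\Lambda_u=1/t$. Stationarity in $\chi_w$ and $\chi_u$ gives $\chi_w=s/(1+rs)$ and $\chi_u=t/(1+t\sigma)$. The functional in (1) then becomes $\alpha\bar d-\phi$, where
$$\phi=I_w(r)+\alpha J(\sigma)+\tfrac12\langle\ln(1+\lambda st)\rangle_\rho-\tfrac12\ln(1+rs)-\tfrac\alpha2\ln(1+t\sigma).$$
The following theorem proves the resulting formula and specifies which extremum is meant.

**Theorem 1.** *Assume (A1)–(A3) and $P=Q$. Then*
$$\lim\frac1NI(w;y\mid X)=\mathcal I:=\inf_{r,t\ge0}\ \sup_{0\le s\le T_w,\ 0\le\sigma\le\hat T_u}\phi,\qquad\lim\frac1N\,\mathbb E\ln\mathcal Z=\alpha\bar d-\mathcal I.$$

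Besides Itô's formula and basic properties of mutual information, we use two groups of standard results.

*Gaussian channel identities* [16, 18, 19]. Let $\zeta$ be a random vector with all moments finite, and let $S$ be side information. Put $\eta_t=t\zeta+B_t$, where $B$ is a Brownian motion independent of $(\zeta,S)$. The covariance $\Sigma_t$ of $\zeta$ given $(S,\eta_t)$ satisfies
$$\frac d{dt}I(\zeta;\eta_t\mid S)=\tfrac12\mathbb E\operatorname{tr}\Sigma_t,\qquad\frac d{dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\operatorname{tr}\Sigma_t^2.\tag{2}$$

*Variance bounds* [20, 21]. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. A function of $n$ independent variables that changes by at most $c$ when one variable changes has variance at most $nc^2$. An $L$-Lipschitz function on $SO(n)$, for the Frobenius norm, has Haar variance at most $CL^2/n$. The last bound extends to functions on $O(n)$ that are unchanged when the last row changes sign.

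### 3.2. A single Haar rotation

Theorem 1 will follow from two applications of one statement.

**Proposition 2.** *Let $x\in\mathbb R^n$ be random vectors such that, for some $T>0$ and as $n\to\infty$:*

*(a) $\mathbb E\,\big||x|^2/n-T\big|\to0$;*

*(b) $\mathbb E|f(x)-\mathbb Ef(x)|=o(\sqrt n)$, uniformly over 1-Lipschitz functions $f$;*

*(c) $n^{-1}I(x;\sqrt t\,x+\xi)\to i(t)$ for every $t\ge0$.*

*Let $O$ be an independent Haar orthogonal matrix and put $z=Ox$. Draw $y_\mu\sim P(\cdot|z_\mu)$ independently, from a channel satisfying (A3). Define*
$$h(t,\sigma)=J(\sigma)-\tfrac12\ln(1+t\sigma),\qquad K(t)=\sup_{0\le\sigma\le T}h(t,\sigma).$$
*Then*
$$\lim\frac1nI(x;y\mid O)=\inf_{t\ge0}\{i(t)+K(t)\}.\tag{3}$$

The proof ends in section 3.6. We begin with three routine reductions.

Each $z_\mu$ is distributed as $|x|$ times a coordinate of a uniform unit vector. By (a), it converges in total variation to $Z\sim N(0,T)$, and its second moment converges too. Hence
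$$\mathbb E\varphi(z_\mu)\to\mathbb E\varphi(Z)\quad\text{for every measurable }\varphi\text{ with }|\varphi(a)|\le C(1+a^2).\tag{4}$$

*Bounded signal.* Project $x$ onto the ball of radius $\sqrt{2Tn}$, and let $A$ be the event that this changes $x$. The projection preserves (a) and (b). Conditioning on $1_A$ changes each mutual information by at most $\ln2$. By (A3) and (a), the event $A$ then contributes at most $C\,\mathbb E[(n+|x|^2)1_A]=o(n)$. This also applies to the Gaussian channel in (c), so we may assume $|x|^2\le2Tn$.

*Finite alphabet.* Take increasing finite partitions that generate the output $\sigma$-field. Let $y^j$ be the output quantized by the $j$th partition, and let $d_j\uparrow d$ be the corresponding relative entropies. Comparison with the conditional law of $R^{\otimes n}$ gives
$$0\le I(x;y\mid O)-I(x;y^j\mid O)=I(x;y\mid y^j,O)\le n\,\mathbb E(d-d_j)(z_1).$$
In the same way, $J$ changes by at most $\mathbb E(d-d_j)(Z)$, uniformly in $\sigma$. By (4) and dominated convergence, it suffices to treat finite alphabets.

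*Smooth channel.* Mollify $P(y|\cdot)$ and mix in a little of the uniform distribution. The old and new outputs can be coupled to disagree with arbitrarily small probability when the input is $Z$. By (4), the same holds for input $z_\mu$ and large $n$. Fano's inequality, applied to each coordinate, shows that $n^{-1}I(x;y|O)$ and $J$ change arbitrarily little, again uniformly in $\sigma$.

From now on, the alphabet is finite and each $P(y|\cdot)$ is Lipschitz and bounded away from zero. Constants $C$ depend only on this channel and on $T$.

### 3.3. The scalar problem

**Lemma 1.** *The function $J$ is continuous and nondecreasing, and $J(\sigma)\le C\sigma$. For each $t\ge0$, the function $h(t,\cdot)$ is quasi-concave: on any interval it is at least the smaller of its two endpoint values.*

*Proof.* Bounding relative entropy by the $\chi^2$ divergence gives
$$J(\sigma)\le\mathbb E\,\mathrm{KL}\big(P(\cdot|Z)\,\|\,P(\cdot|\omega)\big)\le C\,\mathbb E(Z-\omega)^2=C\sigma.$$
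For $\sigma>0$, observing $\omega$ is equivalent to observing $\sqrt\gamma Z+\xi$ with $\gamma=1/\sigma-1/T$. By the chain rule,
$$h(t,\sigma)=\text{const}+I(Z;\sqrt\gamma Z+\xi\mid Y)-\tfrac12\ln(\gamma+1/T+t).$$
Let $M(\gamma)>0$ be the mean posterior variance of $Z$ given both observations. By (2),
$$2\,\partial_\gamma h=M(\gamma)-\frac1{\gamma+1/T+t},\qquad M'\le-M^2.$$
Thus $1/M-\gamma$ is nondecreasing, so $\partial_\gamma h$ changes sign at most once, from positive to negative. This proves quasi-concavity. Taking $t=0$ and using $M\le\sigma$ shows that $J$ is nondecreasing. ∎

It follows that $\sigma=T$ maximizes $h(0,\cdot)$. Choose $t_*$ so that $\frac12\ln(1+t_*\sigma)\ge C\sigma$ on $[0,T]$. For $t\ge t_*$, the maximum of $h(t,\cdot)$ is then $K(t)=0$, attained at $\sigma=0$. Below, $t$ is confined to $[0,t_*+1]$.

### 3.4. The interpolating observations

For $0\le k\le n$, put $m=n-k$ and $\zeta=(z_{k+1},\dots,z_n)$. We observe $y_1,\dots,y_k$ and $\eta_t=t\zeta+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^m$. Define
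$$I_k(t)=I(x;y_1,\dots,y_k,\eta_t\mid O).$$
Then $I_0(t)$ is the mutual information in (c), and $I_n(t)=I(x;y|O)$. Consecutive systems differ in one scalar observation, so the chain rule gives
$$|I_{k+1}(t)-I_k(t)|\le C.\tag{5}$$

Let $\mathcal F_t$ be generated by $O$, $y_1,\dots,y_k$ and $(\eta_s)_{s\le t}$. Write $\bar\zeta_t$ and $\Sigma_t$ for the mean and covariance of $\zeta$ given $\mathcal F_t$, and put $v_t=\operatorname{tr}\Sigma_t/m$. Their dependence on $k$ is suppressed.

**Lemma 2.** *Fix $\delta>0$. Up to errors that are $o(n)$ in $L^1$, uniformly in $k<n$ and $t$,*
$$\frac2\delta\big[I_k(t+\delta)-I_k(t)\big]\le\operatorname{tr}\Sigma_t\le\frac2\delta\big[I_k(t)-I_k(t-\delta)\big].$$
*Each inequality is asserted when its arguments lie in $[0,t_*+1]$.*

*Proof.* Let $x'$ be an independent copy of $x$, and form $z'$ and $\zeta'$ from it using the same $O$. The posterior of $x$ is the prior weighted by the integrand in
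$$\ell_t=-\ln\mathbb E_{x'}\Big[\prod_{\mu\le k}P(y_\mu|z'_\mu)\,\exp\Big(B_t\cdot(\zeta'-\zeta)-\frac t2|\zeta'-\zeta|^2\Big)\Big].$$

We first show that $\ell_t$ concentrates. Given $(x,O)$, it is $C\sqrt n$-Lipschitz in $B_t$ and changes by at most $C$ when one output changes. Its conditional variance is therefore $O(n)$.

If $z$ and every $z'$ move by at most $e$, the logarithm of the integrand changes by at most $C(\sqrt n+|B_t|)e$. The outputs can also be coupled to differ in at most $C\sqrt n\,e$ places on average. Hence $\mathbb E[\ell_t|x,O]$ is $C\sqrt n$-Lipschitz in $x$ and $Cn$-Lipschitz in $O$. It is unchanged when the last row of $O$ changes sign, so its variance over $O$ is $O(n)$. Applying (b) to its average over $O$ gives
$$\mathbb E|\ell_t-\mathbb E\ell_t|=o(n).$$

Itô's formula gives
$$d\ell_t=\tfrac12|\zeta-\bar\zeta_t|^2\,dt+(\zeta-\bar\zeta_t)\cdot dB_t,$$
and the martingale part has variance $O(n)$. Thus $\int_a^b|\zeta-\bar\zeta_s|^2ds$ is within $o(n)$ of its mean in $L^1$. By (2), that mean is $2[I_k(b)-I_k(a)]$.

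Now condition on $\mathcal F_t$. Since a conditional mean minimizes squared error, $\mathbb E[|\zeta-\bar\zeta_s|^2\mid\mathcal F_t]$ is at most $\operatorname{tr}\Sigma_t$ for $s\ge t$ and at least $\operatorname{tr}\Sigma_t$ for $s\le t$. Integrating over $[t,t+\delta]$ and $[t-\delta,t]$ proves the lemma. ∎

### 3.5. Replacing one output

**Lemma 3.** *Fix $\varepsilon>0$. Consider a sequence $n\to\infty$ with $k=k_n\le(1-\varepsilon)n$, $t_n\to t$ and $\mathbb E\operatorname{tr}\Sigma_{t_n}^2=o(n^2)$. Along a subsequence, there is a random variable $\sigma\in[0,T]$ such that*
$$v_{t_n}\to\frac\sigma{1+t\sigma}\ \text{ in law},\qquad I_{k+1}(t_n)-I_k(t_n)\to\mathbb E\,h(t,\sigma).$$

*Proof.* We drop the subscript $t_n$.

*The posterior of one coordinate is Gaussian.* Let $\zeta^1,\zeta^2$ be independent posterior samples, and put $a^j=\zeta^j-\bar\zeta$. Each $\zeta^j$ has the law of $\zeta$, so $|\zeta^j|^2/m\to T$ in $L^1$. Moreover,
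$$\mathbb E(a^1\cdot a^2)^2=\mathbb E\operatorname{tr}\Sigma^2=o(n^2),\qquad\mathbb E(a^1\cdot\bar\zeta)^2\le Cn\,\mathbb E\|\Sigma\|=o(n^2).$$
Hence $|a^1|^2/m=T-|\bar\zeta|^2/m+o(1)$ in $L^1$. Taking the posterior mean shows that $v$ has the same approximation. Therefore
$$|a^1|^2/m=v+o(1),\qquad|a^1-a^2|^2/m=2v+o(1)\quad\text{in }L^1.\tag{6}$$

Rotating $B$ and the last $m$ rows of $O$ by the same matrix preserves the law of the model. The joint law of $\zeta$ and its posterior is thus rotation invariant. We may consequently replace the first coordinate of $\zeta$ by its projection on an independent uniform unit vector $u\in\mathbb R^m$. For fixed $\theta$, uniformly over $|a|^2=O(m)$,
$$\mathbb E_u\,e^{\mathrm i\theta u\cdot a}=e^{-\theta^2|a|^2/2m}+o(1).$$
Taking $a=\zeta$ shows that $z_{k+1}$ is asymptotically $N(0,T)$ and independent of $v$. Let $\pi_n$ be the posterior of $z_{k+1}$, with mean $b_n$. Expanding the square and using (6) gives
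$$\mathbb E\Big|\int e^{\mathrm i\theta(a-b_n)}\pi_n(da)-e^{-\theta^2v/2}\Big|^2\to0.\tag{7}$$

*Removing the Gaussian observation.* Write the first coordinate of $\eta$ as $t_nz_{k+1}+\sqrt{t_n}\,\xi$. Let $\pi_n^c$ be the posterior of $z_{k+1}$ with this observation omitted. Bayes' rule reads
$$\pi_n(da)=W_n^{-1}\exp\Big[-\tfrac12\big(\sqrt{t_n}(z_{k+1}-a)+\xi\big)^2\Big]\pi_n^c(da),\tag{8}$$
where $W_n$ is the normalization.

The mean of the random measure $\pi_n^c$ is the law of $z_{k+1}$, whose fourth moment is bounded. So $(\pi_n^c,z_{k+1},\xi,b_n,v)$ is tight, with the weak topology on measures. Pass to a limit in law $(\pi^c,Z,\xi,b,v)$. Given $\pi^c$, we still have $Z\sim\pi^c$, and $\xi$ is an independent standard Gaussian.

The weight in (8) is positive, bounded and continuous, so (8) passes to the limit. By (7), its left side becomes $N(b,v)$. Dividing by the weight shows that the probability measure $\pi^c$ is also Gaussian:
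$$\pi^c=N(\omega,\sigma),\qquad v=\frac{\sigma}{1+t\sigma}.$$
This includes the degenerate case $v=\sigma=0$.

Since $\sigma$ is a function of $v$, it is independent of $Z\sim N(0,T)$. Hence
$$e^{-\theta^2T/2}=\mathbb E[e^{\mathrm i\theta Z}\mid\sigma]=e^{-\theta^2\sigma/2}\,\mathbb E[e^{\mathrm i\theta\omega}\mid\sigma].$$
It follows that $\sigma\le T$ and that, given $\sigma$, the mean $\omega$ has law $N(0,T-\sigma)$.

*The increment.* Let $\mathcal J(\pi)$ be the mutual information across $P$ when the input has law $\pi$. By the chain rule,
$$I_{k+1}(t_n)-I_k(t_n)=\mathbb E\,\mathcal J(\pi_n^c)-\mathbb E\big[-\ln W_n-\tfrac12\big].$$
The functional $\mathcal J$ is bounded and weakly continuous, so the first term tends to $\mathbb EJ(\sigma)$. Jensen's inequality gives
$$0\le-\ln W_n\le\tfrac12\int\big(\sqrt{t_n}(z_{k+1}-a)+\xi\big)^2\pi_n^c(da),$$
which is bounded in $L^2$. The second term therefore converges to the Gaussian-channel information for the input $\pi^c$, namely $\frac12\mathbb E\ln(1+t\sigma)$. ∎

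### 3.6. Summing the replacements

We now finish the proof of Proposition 2. Fix $\varepsilon,\delta\in(0,\frac12)$, and consider the grids
$$\mathcal T=(\tau+\delta\mathbb Z)\cap[0,t_*+1],\qquad0\le\tau<\delta.$$
By (2), $\int_0^\infty\mathbb E\operatorname{tr}\Sigma_t^2\,dt\le2Tn$ for every $k$. Averaging over $\tau$, we can choose $\tau=\tau_n$ so that
$$\sum_{k<n}\ \sum_{t\in\mathcal T}\mathbb E\operatorname{tr}\Sigma_t^2\le2Tn^2/\delta.$$
Call $k$ *good* if $k\le(1-\varepsilon)n$ and its inner sum is at most $n^{3/2}$. All but $\varepsilon n+o(n)$ indices are good, and Lemma 3 applies to good indices at every grid point.

Define
$$G_k(t)=I_k(t)+(n-k)K(t),\qquad L_k=\min_{t\in\mathcal T}G_k(t).$$
Then $L_n=I(x;y|O)$. The functions $I_0/n$ and $K$ are $T$-Lipschitz, $I_0$ is nondecreasing, and $K$ vanishes beyond $t_*$. Hence
$$L_0/n=\inf_{t\ge0}\{i(t)+K(t)\}+O(\delta)+o(1).$$
By (5), $|G_{k+1}-G_k|\le C$, and so $|L_{k+1}-L_k|\le C$. It remains to prove that
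$$\limsup_{n\to\infty}\ \max_{k\text{ good}}|L_{k+1}-L_k|\le\kappa(\delta),\tag{9}$$
where $\kappa(\delta)\to0$ as $\delta\to0$. Summing over $k$ and letting $\varepsilon,\delta\to0$ then gives (3). To prove (9), take any sequence of good indices and pass to subsequences as needed.

*Upper bound.* Let $t_n\to t$ minimize $G_k$ on $\mathcal T$. By Lemma 3,
$$L_{k+1}-L_k\le G_{k+1}(t_n)-G_k(t_n)\to\mathbb Eh(t,\sigma)-K(t)\le0.$$

*Lower bound.* Let $t_n\to t$ minimize $G_{k+1}$ instead. Then
$$L_{k+1}-L_k\ge G_{k+1}(t_n)-G_k(t_n)\to\mathbb Eh(t,\sigma)-K(t).$$
We show that minimality forces $\sigma$ to be a near-maximizer of $h(t,\cdot)$.

Suppose that $t_n+\delta\in\mathcal T$ along the subsequence, and let $\sigma_+$ maximize $h(t+\delta,\cdot)$. Since $t_n$ minimizes $G_k$ up to an additive constant,
$$I_k(t_n+\delta)-I_k(t_n)\ge m\,[K(t_n)-K(t_n+\delta)]-C.$$
Divide by $m\ge\varepsilon n$ and apply Lemma 2. Almost surely,
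$$\frac\sigma{1+t\sigma}\ge\frac2\delta\big[K(t)-K(t+\delta)\big]\ge\frac2\delta\big[h(t,\sigma_+)-h(t+\delta,\sigma_+)\big]\ge\frac{\sigma_+}{1+t\sigma_+}-C\delta.$$
Thus $\sigma\ge\sigma_+-C\delta$. If instead $t_n+\delta\notin\mathcal T$, then $t\ge t_*$, and this inequality holds trivially with the maximizer $\sigma_+=0$.

Similarly, suppose that $t_n-\delta\in\mathcal T$, and let $\sigma_-$ maximize $h(t-\delta,\cdot)$. The other half of Lemma 2 gives
$$\frac\sigma{1+t\sigma}\le\frac2\delta\big[K(t-\delta)-K(t)\big]\le\frac2\delta\big[h(t-\delta,\sigma_-)-h(t,\sigma_-)\big]\le\frac{\sigma_-}{1+t\sigma_-}+C\delta.$$
Thus $\sigma\le\sigma_-+C\delta$. If instead $t_n-\delta\notin\mathcal T$, then $t\le\delta$, and we take $\sigma_-=T$, which maximizes $h(0,\cdot)$.

In every case $h(t,\sigma_\pm)\ge K(t)-T\delta$, because $h$ is $T/2$-Lipschitz in $t$. By Lemma 1, the same lower bound holds throughout the interval between $\sigma_+$ and $\sigma_-$. Since $\sigma$ lies within $C\delta$ of that interval, uniform continuity of $h$ gives $h(t,\sigma)\ge K(t)-\kappa(\delta)$. This proves (9) and Proposition 2. ∎

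### 3.7. Two rotations: proof of Theorem 1

By Bayes' rule,
$$\mathbb E\ln\mathcal Z=p\,\mathbb E\,d(\Delta_1)-I(w;y\mid X).\tag{10}$$
Given $D$, both terms on the right lie between $0$ and $C(p+T_w\operatorname{tr}\Lambda)$. By (A2), $\operatorname{tr}\Lambda/N$ is uniformly integrable. Conditioning on $D$ and passing to almost surely convergent subsequences, we may therefore take $D$ deterministic. Then $\operatorname{tr}\Lambda=O(N)$ and $\|\Lambda\|=o(N)$.

*Condition (b).* We claim that (b) holds for $x=Aw$ whenever $A$ is deterministic with $\operatorname{tr}A^\top A=O(N)$ and $\|A\|^2=o(N)$. Write $w_i=\psi(g_i)$. Choose a Lipschitz $\tilde\psi$ with the same Gaussian mean as $\psi$ and within $\varepsilon$ of it in Gaussian $L^2$, and put $\tilde w_i=\tilde\psi(g_i)$. For every 1-Lipschitz $f$,
$$\mathbb E|Aw-A\tilde w|^2\le\varepsilon^2\operatorname{tr}A^\top A,\qquad\operatorname{Var}f(A\tilde w)\le\operatorname{Lip}(\tilde\psi)^2\|A\|^2=o(N).$$
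Letting $\varepsilon\to0$ proves the claim.

*The right singular basis.* For $S\succeq0$, put $H(S)=I(w;S^{1/2}w+\xi)$. Observing $Aw+\xi$ gives information $H(A^\top A)$, and combining independent observations adds the matrices $A^\top A$. Thus
$$0\le H(S+S')-H(S)\le H(S')\le\tfrac12T_w\operatorname{tr}S'\qquad(S'\succeq0).$$
Taking positive parts of differences gives, in the trace norm,
$$|H(S)-H(\tilde S)|\le\tfrac12T_w\|S-\tilde S\|_1.\tag{11}$$

Fix $t\ge0$. Apply Proposition 2 to $x=w$ and $O=V$, with the channel
$$a\mapsto(\lambda,\sqrt{t\lambda}\,a+\xi),\qquad\lambda\sim\rho.$$
Condition (a) is the law of large numbers, and (c) holds with limit $I_w$. The channel satisfies (A3) with $R=\rho\otimes N(0,1)$, and its function $J$ is $s\mapsto\frac12\langle\ln(1+\lambda st)\rangle_\rho$. Hence, for a diagonal $\Lambda'$ with i.i.d. entries of law $\rho$,
$$\frac1N\mathbb E H(tV^\top\Lambda'V)\to i(t):=\inf_{r\ge0}\sup_{0\le s\le T_w}\Big\{I_w(r)+\tfrac12\langle\ln(1+\lambda st)\rangle_\rho-\tfrac12\ln(1+rs)\Big\}.\tag{12}$$

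Haar invariance allows us to sort both diagonals. Then (11) and (A2) allow us to replace $\Lambda'$ by $\Lambda$ in (12). Also by (11), the function $V\mapsto H(tV^\top\Lambda V)$ has Lipschitz constant $O(\|\Lambda\|_{\rm F})=O(N)$. It is unchanged by sign changes of rows, so its variance is $O(N)$. Consequently
$$N^{-1}H(tV^\top\Lambda V)\to i(t)\quad\text{in probability}.\tag{13}$$

*The left singular basis.* Put $x=DVw\in\mathbb R^p$. Then $|x|^2$ is distributed as $|w|^2\,u^\top\Lambda u$ for an independent uniform unit vector $u$. The second factor has mean $\operatorname{tr}\Lambda/N$ and variance at most $2\operatorname{tr}\Lambda^2/N^2\to0$. Thus $|x|^2/p\to\hat T_u$ in $L^1$.

Every subsequence therefore has a further subsequence along which, almost surely, the law of $x$ given $V$ satisfies (a), and (13) holds for all rational $t$. By (11), it then holds for all $t$. This is condition (c) with limit $i(t)/\alpha$, and (b) was checked above.

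Apply Proposition 2 conditionally on $V$, with $O=U^\top$ and $T=\hat T_u$. The conditional information per output is at most $C(1+\mathbb E[|x|^2|V]/p)$, which is uniformly integrable. We may thus average over $V$ and obtain
$$\lim\frac1NI(w;y\mid X)=\inf_{t\ge0}\{i(t)+\alpha K(t)\}=\mathcal I.$$
Finally, (4) gives $\mathbb E\,d(\Delta_1)\to\bar d$, and (10) yields the free energy. ∎

## 4. Examples

### 4.1. The matched Gaussian vector channel

For $y=\sqrt t\,Xw+\xi$, the limiting mutual information per weight is $i(t)$ in (12). Its stationarity conditions are
$$2I_w'(r)=\frac s{1+rs}=\Big\langle\frac s{1+\lambda st}\Big\rangle_\rho.$$
These are the fixed-point equations studied in [8]. Formula (12) needs neither a narrow spectrum nor uniqueness of their solution.

### 4.2. Learning an Ising perceptron from orthogonal patterns

Take uniform $\pm1$ weights, $y=\operatorname{sign}(Xw)$, and $\rho=(1-\alpha)\delta_0+\alpha\delta_1$ with $0<\alpha\le1$. Then $T_w=\hat T_u=1$, and
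$$\phi=I_w(r)-\tfrac12\ln(1+rs)+\alpha J(\sigma)+\frac\alpha2\ln\frac{1+st}{1+\sigma t}.$$
Here $J(\sigma)$ is the conditional entropy of $\operatorname{sign}(\omega+\sqrt\sigma g)$ given $\omega$. By Theorem 1, the expected logarithm of the number of weight vectors consistent with the data, divided by $N$, tends to $\ln2-\mathcal I$.

### 4.3. Failure for a mismatched model

It is already observed in [1] that the RS solution can become unstable. The next example shows that no choice of real stationary point can then be relied on. Its mechanism is the familiar negative RS entropy of Ising weights [22].

Let $N=8p$, and let $X$ have i.i.d. $N(0,1/N)$ entries. Both priors are uniform on $\{\pm1\}$. The generative model outputs $y\sim N(0,I_p)$ regardless of its input. The recognition channel is Gaussian with variance $1/\beta$.

**Proposition 3.** *For this model and all sufficiently large $\beta$, the value of the functional in (1) at every real stationary point exceeds $\limsup N^{-1}\mathbb E\ln\mathcal Z$.*

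*Proof.* Drop the normalizing constant of the recognition channel from both sides. Here $F=-\frac\alpha2\chi_w\chi_u$ and $\langle\lambda\rangle_\rho=\alpha=1/8$, as in [1, section 4.1]. Stationarity gives
$$\hat\chi_u=\chi_w=:\chi,\qquad\hat q_u=q_w=1-\chi,\qquad\hat m_u=m_w,\qquad\hat m_w=0.$$
Writing $\hat q=\hat q_w\ge0$, the functional reduces to
$$-\frac{\hat q\chi}2+\mathbb E\ln\cosh(\sqrt{\hat q}\,g)-\frac1{16}\Big[\ln(1+\beta\chi)+\frac{\beta(2-\chi)}{1+\beta\chi}\Big].$$
The remaining stationarity conditions are
$$\chi=\mathbb E\cosh^{-2}(\sqrt{\hat q}\,g),\qquad\hat q=\frac{\beta^2(2-\chi)}{8(1+\beta\chi)^2}\le\frac1{4\chi^2}.$$
Since $\cosh^{-2}a\ge e^{-a^2}$, we have $1\le\chi^2(1+2\hat q)\le\chi^2+\frac12$. Thus $2^{-1/2}\le\chi\le1$ and $\hat q\le\frac12$. Every stationary value is therefore at least $-1-\ln(1+\beta)$.

On the other hand, $y-Xw\sim N(0,2I_p)$ for each fixed $w\in\{\pm1\}^N$. The Chernoff bound and a union bound give
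$$\mathbb P\Big(\min_w|y-Xw|^2\le cp\Big)\le2^{8p}(ec/2)^{p/2},$$
which tends to zero for $c=2^{-17}$. Because $\ln\mathcal Z\le-\frac\beta2\min_w|y-Xw|^2\le0$, it follows that
$$\limsup N^{-1}\mathbb E\ln\mathcal Z\le-c\beta/16.$$
For large $\beta$, this is smaller than $-1-\ln(1+\beta)$. ∎

## 5. Summary

Under (A1)–(A3), we have proved the Bayes-optimal case of Kabashima's free energy formula, with the extremum given by an explicit inf–sup. The proof rests on one replacement rule for a Haar rotation, used once for each singular basis. It needs no replica continuation, no assumption of replica symmetry and no analysis of an algorithm. The unrestricted mismatched formula is false. Its range of validity, and the TAP equations and stability condition of [1], are not addressed here.
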